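# PERSISTENT RANDOM SPLITS AND UNIFORM SPEED-UP FACTORS FOR LEONTIEF SUBSTITUTION SYSTEMS

Claude

*Autonomous unpublished manuscript*

A linear program with Leontief substitution constraints can be solved by splitting each basis as $R-S$ and improving the dual vector by successive approximation. Koehler, Whinston and Wright [11, Theorem 4] showed that decreasing $S$ element by element improves every component of every iterate. Thus $N$ Gauss-Seidel sweeps are worth at least $N$ Jacobi iterations. Their theorem does not say how much more they are worth, and it does not apply when the two matrices $S$ are incomparable.

Definite factors are known in special cases. Gauss-Seidel is asymptotically twice as fast as Jacobi on consistently ordered systems of equations [18]. For shortest paths, Yen [17] gained a factor of two, and Bannister and Eppstein [1] a factor of three. For general Markov decision problems, the recent comparison of Gargiani et al. [8, Theorem 3.6] still gives the factor one, even when the states are reshuffled in every sweep.

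In this paper the split is drawn at random and kept for a geometrically distributed number of iterations. Suppose that the *mean* of $S$ is at most $\theta$ times the matrix of a reference split, either element by element or only around cycles. Then, for large $N$, it is shown that $N$ iterations are worth nearly $N/\theta$ reference iterations in every component, apart from a shortfall whose expectation is exponentially small in $N$. The assumptions are that every basis has a nonnegative inverse, that splits are made column by column, and that the iterates start so as to increase. In this sense:

1. Gauss-Seidel with rare random reversals of direction gains a factor of two over Jacobi on every such problem.
2. A symmetric sweep gains a factor of three per multiplication if the constraint graph has no cycle of length two.
3. Suitably distributed orders gain a factor of $g$ if that graph is planar and its shortest directed cycle has length $g$.

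In the worst case, no reordering of the same updates increases these factors. With discount factor $\gamma$, the first method also lowers the classical convergence factor $\gamma$ to $\gamma/(2-\gamma)$ in the mean. All of these results compare splitting methods with one another. No claim is made about the fastest algorithm for linear programs of this type.

## I. Background

Consider the linear program

$$\text{Max } c'x\quad\text{subject to}\quad Ax=b,\ x\ge0, \tag{1}$$

where $b\ge0$, $A$ has $m$ rows, and each column has exactly one positive element. Let $C_i$, assumed nonempty, be the set of columns whose positive element lies in row $i$. A basis $J$ consists of one column from each $C_i$. Inequalities, maxima and positive parts of vectors are componentwise, $e$ is a vector of ones, and $\rho$ is the spectral radius.

**Definition 1 (Class K Problem)**

Program (1) is of class K if $A_J$ has a nonnegative inverse for every basis $J$.

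All problems below are of class K. Scale each column, with its cost, so that its positive element is at most one. Column $a\in C_i$ is then the $i$th unit vector minus a vector $(p_{aj})\ge0$, and

$$A_J'=I-P_J,\qquad P_J\ge0,\qquad \rho(P_J)<1.$$

A pair $(a,j)$ with $a\in C_i$ and $p_{aj}>0$ is an *arc* from row $i$ to row $j$. Walks and cycles are directed.

**Definition 2 (Split)**

A split $s$ assigns a number $s_{aj}\in[0,1]$ to each arc. The matrix $S_J$ has elements $s_{aj}p_{aj}$, and $R_J=A_J'+S_J$. For a walk $W$, the sum of $s$ along $W$ is written $s(W)$.

Any finitely many column-by-column splittings with $S_J\ge0$ and $R_J$ nonpositive off the diagonal take this form under a common scaling. Whenever Jacobi or Gauss-Seidel is mentioned, the positive elements are scaled to one, so that there are no loops. The Jacobi split is $s\equiv1$. The Gauss-Seidel split for an order of the rows equals one on arcs leading to a later row, and zero on the others.

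The following is a standard result of transient dynamic programming (Veinott [15]).

**Theorem 1**

Let row $i$ of $Q_J\ge0$ and of $d_J$ depend only on the column that $J$ takes from $C_i$, and let $\rho(Q_J)<1$ for all $J$. Then $w=\max_J(d_J+Q_Jw)$ has a unique solution, namely $w=\max_J(I-Q_J)^{-1}d_J$. A basis attaining the first maximum attains the second.

Taking $Q_J=P_J$ and $d_J=c_J$ gives the optimal dual vector $v^*$ and an optimal basis $J^*$. Taking $Q_J=P_J-S_J$ shows that one iteration of the split $s$,

$$w=\max_J R_J^{-1}(S_Jv+c_J), \tag{2}$$

produces the solution of

$$w_i=\max_{a\in C_i}\Big\{c_a+\sum_jp_{aj}\big[(1-s_{aj})w_j+s_{aj}v_j\big]\Big\}. \tag{3}$$

**Definition 3 (Improvable Vector)**

A vector $v$ is improvable if $A_J'v\le c_J$ for some basis $J$.

**Lemma 1**

If $v$ is improvable and $w$ is given by (2), then $w$ is improvable and $v\le w\le v^*$.

**Proof**

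For the basis in Definition 3, $w\ge v+R_J^{-1}(c_J-A_J'v)\ge v$. For a basis attaining (2), $c_J-A_J'w=S_J(w-v)\ge0$. Hence $w$ is improvable, and $w\le(A_J')^{-1}c_J\le v^*$. Q.E.D.

For increasing sequences, the theorem of [11] reads as follows.

**Theorem 2**

Let $u^n$ and $v^n$ be the iterates of splits $s$ and $\sigma$ from the same improvable vector. If $\sigma\le s$, then $v^n\ge u^n$ for all $n$.

For systems of equations, Varga's comparison of spectral radii [14] has been extended to weaker hypotheses by Csordas and Varga [5] and by Woźnicki [16]. Gemignani and Poloni [9] compare incomparable splits of Hessenberg matrices by counting arcs on walks, and the cycle condition below develops that idea. Frommer and Szyld [7] analyze independent random choices of rows, with bounds that match the Jacobi rate to first order.

The reading of a sweep as a stopped Markov chain, used below, is found in Greenberg and Vanderbei [10]. Geometric mixtures of iteration counts occur, for another purpose, in Bertsekas and Ioffe [3]. The new ingredient here is the exact averaging identity (7).

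## II. Persistent Splits, Convergence Speed, and Computational Aspects

**Definition 4 (Persistent Iteration)**

Let finitely many splits $\sigma^\omega$ be given, with probabilities $\pi_\omega>0$ and mean $\bar\sigma=\sum_\omega\pi_\omega\sigma^\omega$. Let $\lambda>0$ and $q=1/(1+\lambda)$. Draw $\omega_1$ from $\pi$. With probability $q$ put $\omega_{n+1}=\omega_n$, and otherwise draw $\omega_{n+1}$ afresh from $\pi$. The iterate $v^n$ is obtained from $v^{n-1}$ by (2) with the split $\sigma^{\omega_n}$.

The persistent iteration will be compared with the iterates $u^k$ of a reference split $s$. The hypothesis is that, for some $\theta>0$ and $\Delta\ge0$,

$$\bar\sigma(W)\le\theta\,s(W)+\Delta\quad\text{for every walk }W. \tag{4}$$

This holds with $\Delta=0$ if $\bar\sigma\le\theta s$. It holds with $\Delta=m-1$ if $\bar\sigma(C)\le\theta s(C)$ for every cycle $C$, because a walk decomposes into cycles and a path of at most $m-1$ arcs. No individual $\sigma^\omega$ need be comparable with $s$.

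Shortfalls are measured against any vector $h$ such that

$$h>0,\qquad A'h\ge0,\qquad h\ge v^*-v^0. \tag{5}$$

A large multiple of $\max_J(A_J')^{-1}e$ always qualifies. In a discounted problem a multiple of $e$ will do. If $c>0$ and $v^0=0$, one may take $h=v^*$, so that the bounds below are relative errors in each component.

**Theorem 3**

Let $u^0=v^0$ be improvable, and assume (4) and (5). Then, for all $M,N\ge1$,

$$E\,(u^M-v^N)^+\le\delta h,$$

where $\delta$ may be chosen as follows.

(i) If $\theta\lambda<1$, then $\delta=\exp(\lambda\Delta)(1+\lambda)^{-N}(1-\theta\lambda)^{-M}$. In particular, if $0<\varepsilon<1$, $\lambda=\varepsilon/(1+2\theta)$ and $\theta M+\Delta\le(1-\varepsilon)N$, then

$$\delta\le\exp\Big(-\frac{\varepsilon^2N}{2+4\theta}\Big).$$

(ii) If $s$ is zero-one valued and $\bar\sigma\le\theta s$, then $\delta=(1+\lambda)^{-N}(1+\theta\lambda)^M$.

(iii) If the family is a single split $\sigma$, both $\sigma$ and $s$ are zero-one valued, and $N>\theta(M-1)+\Delta$, then $\delta=0$.

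**Proof**

(a) *A walk for the reference iteration*

For each $k\ge1$ and each row, fix a column attaining the maximum in (3) for $u^k$. Start a walk at a row $X_0$, with a counter $k_0=M$.

Suppose the walk is at row $i$ with counter $k\ge1$, and let $a$ be the column fixed for $k$ and $i$. The walk crosses the arc $(a,j)$ with probability $p_{aj}h_j/h_i$. It is killed with the remaining probability, which is nonnegative by (5). On a crossing, the counter drops by one with probability $s_{aj}$.

The walk ends when it is killed or its counter reaches zero. Let $T$ be the number of arcs crossed. The transitions that leave the counter at a given value form a matrix similar to some $P_J-S_J$, so $T$ is finite with probability one. The walk and its counter are generated independently of $(\omega_n)$.

(b) *Comparison along the walk*

For use in Theorem 6, the iterate and the split will be allowed to depend on the row $l$ from which the walk arrived, with $l$ blank at the start. Parts (b) and (c) use only the existence of numbers $V^n(l,i)\ge v_i^0$ such that $V^0(l,i)=v_i^0$, $V^N(\text{blank},i)=v_i^N$, and

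$$V^n(l,i)\ge c_a+\sum_jp_{aj}\big[(1-\sigma_j)V^n(i,j)+\sigma_jV^{n-1}(i,j)\big] \tag{6}$$

for all $n\ge1$ and $a\in C_i$. Here $\sigma_j=\sigma^{\omega_n}(l,a,j)\in[0,1]$. In the present theorem $V^n(l,i)=v_i^n$ and $\sigma^\omega(l,a,j)=\sigma^\omega_{aj}$. The requirements then follow from (3) and Lemma 1.

Extend $(\omega_n)$ to a stationary chain indexed by all integers. Write $\sigma_t^\omega$ for the value of $\sigma^\omega$ at the $t$th crossing, and $\bar\sigma_t$ for its mean under $\pi$. Attach a second counter, starting at $n_0=N$. At the $t$th crossing it drops by one with probability $\sigma_t^\omega$, where $\omega=\omega_{n_{t-1}}$, using an independent coin.

Condition on $(\omega_n)$, and put

$$D_t=\big[u^{k_t}_{X_t}-V^{n_t}(X_{t-1},X_t)\big]/h_{X_t},$$

with $D=0$ after killing. Stop this process at killing or when either counter reaches zero. Subtracting (6) from the equality (3) for the fixed column shows that $D_t$ is a submartingale. It is bounded, so $D_0$ is at most the expected stopped value.

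The stopped value is at most zero if the walk is killed or the first counter is zero. Otherwise the event

$$F=\{\text{the second counter reaches zero while the first is positive}\}$$

occurs, and the stopped value is at most one, since $u^k-v^0\le v^*-v^0\le h$. With $i=X_0$, it follows that $(u^M-v^N)_i^+\le h_i\Pr(F\mid(\omega_n))$. Hence

$$E\,(u^M-v^N)_i^+\le h_i\Pr(F).$$

(c) *The averaging identity*

Now condition instead on the entire walk and its first counter. Let the second counter run to time $T$, below zero if necessary, and put $Z_t=N-n_t$.

The chain $(\omega_n)$ is reversible, and the second counter has inspected no index below its current value. Therefore, whenever that counter drops, the current $\omega$ is retained with probability $q$ and redrawn from $\pi$ otherwise. Define

$$y_t(\omega)=E\big[(1+\lambda)^{Z_t}\,\mathbf 1\{\omega_{n_t}=\omega\}\big].$$

Since $(1+\lambda)q=1$ and $(1+\lambda)(1-q)=\lambda$,

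$$y_t(\omega)=(1-\sigma_t^\omega)\,y_{t-1}(\omega)+\sigma_t^\omega\,y_{t-1}(\omega)+\lambda\pi_\omega\sum_\nu\sigma_t^\nu\,y_{t-1}(\nu).$$

The first two terms add to $y_{t-1}(\omega)$, and $y_0=\pi$. By induction,

$$y_t(\omega)=\pi_\omega\prod_{r\le t}(1+\lambda\bar\sigma_r). \tag{7}$$

Thus, on every walk, the count $Z_t$ has the same generating function at $1+\lambda$ as if the mean split had been used throughout.

The event $F$ implies $Z_T\ge N$. Markov's inequality, followed by averaging over the walk, gives

$$E\,(u^M-v^N)_i^+\le h_i(1+\lambda)^{-N}\,E\prod_{t\le T}(1+\lambda\bar\sigma_t). \tag{8}$$

(d) *The three bounds*

For (i), put $\alpha=\theta\lambda$ and let $s_t$ be the value of $s$ on the $t$th arc. By (4), the product in (8) is at most $\exp(\lambda\Delta+\alpha\sum_{t\le T}s_t)$. The process

$$\exp\Big(\alpha\sum_{r\le t}s_r\Big)(1-\alpha)^{M-k_t},$$

held constant after the walk ends, is a nonnegative supermartingale. Indeed, given the $t$th arc, its expected factor is $\exp(\alpha s_t)(1-\alpha s_t)\le1$. Hence $E\exp(\alpha\sum_{t\le T}s_t)\le(1-\alpha)^{-M}$, which is the first claim.

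For $\lambda=\varepsilon/(1+2\theta)$ we have $\alpha<1/2$. Using $\ln(1+\lambda)\ge\lambda-\lambda^2/2$ and $-\ln(1-\alpha)\le\alpha+\alpha^2$,

$$\ln\delta\le\lambda(\Delta+\theta M-N)+\lambda^2\Big(\frac N2+\theta^2M\Big)\le-\varepsilon\lambda N+\frac{1+2\theta}{2}\lambda^2N=-\frac{\varepsilon^2N}{2+4\theta}.$$

For (ii), the walk crosses at most $M$ arcs with $s=1$. Each contributes at most $1+\theta\lambda$ to the product in (8), and every other arc contributes one.

For (iii), the event $F$ requires a walk $W$ with $\sigma(W)=N$ and $s(W)\le M-1$. This contradicts (4). Q.E.D.

In part (i) the parameter $\lambda$ depends only on $\varepsilon$ and $\theta$, so a single run serves for all $N$. By Markov's inequality, $v^N\ge u^M-\sqrt\delta\,h$ holds in all components at once with probability at least $1-m\sqrt\delta$. Part (iii), with $\theta=1$ and $\Delta=0$, recovers Theorem 2 for zero-one splits.

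For two fixed splits, the cycle condition is necessary as well as sufficient.

**Theorem 4**

Let the family be a single split $\sigma$, and suppose $\sigma(C)>\theta s(C)$ for some cycle $C$. For each $N$ there is a problem on the arcs of $C$, with $v^0=0$ and $v^*=h=e$, having the following property. If $\varepsilon>0$ is small enough and $M/N\to(1-\varepsilon)/\theta$, every component of $u^M-v^N$ tends to a positive limit.

**Proof**

Give each row of $C$ one column, with cost $1-\gamma$ and weight $\gamma=\exp(-1/N)$ on its arc. Go around $C$ repeatedly from row $i$, making an independent trial on each arc with success probability $\sigma$. Let $\tau$ be the time of the $N$th success.

By (3), $1-v_i^N=E\gamma^\tau$. The law of large numbers gives $\tau/N\to|C|/\sigma(C)$. The same argument applies to $s$, so

$$u_i^M-v_i^N\to\exp\Big(-\frac{|C|}{\sigma(C)}\Big)-\exp\Big(-\frac{(1-\varepsilon)|C|}{\theta s(C)}\Big),$$

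where the last term is zero if $s(C)=0$. The limit is positive for small $\varepsilon$. Q.E.D.

Thus, over all problems with given arcs, the uniform speed-up factor of $\sigma$ over $s$ is exactly the minimum of $s(C)/\sigma(C)$ over cycles with $\sigma(C)>0$.

The averaging identity has a matrix form which gives convergence rates. It holds for a wider class of splittings, which need not be made column by column. Call $A_J'=R-S$ *weak regular* if $R^{-1}\ge0$ and $R^{-1}S\ge0$. Since $(A_J')^{-1}\ge0$, such a splitting has $\rho(R^{-1}S)<1$ [2].

**Theorem 5**

In Definition 4, let each $\omega$ specify a weak regular splitting of every $A_J'$, and let $v^0\le v^*$. At the basis $J^*$, write

$$H_\omega=R_\omega^{-1}S_\omega,\qquad G=(A_{J^*}')^{-1}\sum_\omega\pi_\omega S_\omega.$$

(i) Element by element, with $+\infty$ allowed,

$$\sum_{n\ge1}q^{1-n}E[H_{\omega_n}\cdots H_{\omega_1}]=\sum_{k\ge1}\lambda^{k-1}G^k.$$

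(ii) If $z\ge v^*-v^0$ and $\lambda Gz\le z$, then

$$0\le E(v^*-v^N)\le\frac{q^N}{1-q}\,z.$$

**Proof**

Put $G_\omega=(A_{J^*}')^{-1}S_\omega=\sum_{L\ge1}H_\omega^L$, so that $G=\sum_\omega\pi_\omega G_\omega$.

(i) *The series*

The redraws cut $1,\dots,n$ into runs. Given lengths $L_1,\dots,L_k$ occur with probability $(1-q)^{k-1}q^{n-k}$, and multiplying this by $q^{1-n}$ gives $\lambda^{k-1}$. The splittings of different runs are independent. Summing over each length therefore gives one factor $G$.

(ii) *The bound*

For every $J$ and $\omega$,

$$R_J^{-1}(S_Jv^*+c_J)=v^*+R_J^{-1}(c_J-A_J'v^*)\le v^*,$$

with equality at $J^*$. By induction, $0\le v^*-v^n\le H_{\omega_n}\cdots H_{\omega_1}z$.

Let $f^n_\omega$ be the expectation of the right side given $\omega_n=\omega$, and let $\bar f^n=\sum_\omega\pi_\omega f^n_\omega$. By reversibility,

$$f_\omega^{n+1}=H_\omega\big[qf_\omega^n+(1-q)\bar f^n\big].$$

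We claim that $f_\omega^n\le q^{n-1}G_\omega z$. This is true for $n=1$ because $H_\omega\le G_\omega$. If it is true for $n$, then $\bar f^n\le q^{n-1}z/\lambda=q^nz/(1-q)$. Consequently

$$f_\omega^{n+1}\le q^nH_\omega(G_\omega+I)z=q^nG_\omega z.$$

This proves the claim, and with it the bound on $\bar f^N$. Q.E.D.

The series in (i) converges exactly when $q>\rho(G)/(1+\rho(G))$. For the splits of Definition 2, this threshold is the spectral radius of the iteration matrix of the mean split at $J^*$ [14]. Persistence therefore attains the rate of the mean split, although that split may be too costly to apply directly.

Two inexpensive families are now described. In both, the reference is the Jacobi split.

(a) *Two-way Gauss-Seidel.* Choose between a fixed order of the rows and its reverse, each with probability $1/2$. Every arc leads to a later row in exactly one of the two orders, so $\bar\sigma\equiv1/2$. Theorem 3 applies with $\theta=1/2$ and $\Delta=0$. For $\lambda=\varepsilon/2$ it gives

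$$E\,(u^M-v^N)^+\le\exp(-\varepsilon^2N/4)\,h\qquad\text{whenever }M\le2(1-\varepsilon)N.$$

The method needs only the arithmetic of Gauss-Seidel and its single vector of storage.

(b) *Random symmetric Gauss-Seidel.* Let $\omega$ be a uniformly random order, retained as in Definition 4. Iteration $n$ consists of a sweep in the order $\omega_n$, producing $v^{n-1/2}$, and then a sweep in the reverse order, producing $v^n$.

As in Conrad and Wallach [4], store for each column its partial sums over earlier and over later rows. Each sweep recomputes one of these sums and reuses the other. An iteration then multiplies by each off-diagonal element once, as a Jacobi iteration does, although the maxima are taken twice. The first iteration and each redraw cost at most one further multiplication per element.

**Theorem 6**

Let $u^0=v^0$ be improvable and assume (5). Let $\beta\le1$ be the largest value of $p_{aj}h_j/h_i$ over arcs from $i$ to $j$ that lie on a cycle of length two, with $\beta=0$ if there are none. Put $\theta=(2+\beta)/6$. Then method (b) and the Jacobi iterates satisfy

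$$E\,(u^M-v^N)^+\le(1+\lambda)^{-N}(1+\theta\lambda)^Mh.$$

In particular, the exponential bound of Theorem 3(i) holds with this $\theta$ and $\Delta=0$.

**Proof**

(i) *Verification of (6)*

Write $\prec$ for the order $\omega_n$. For $n\ge1$, let $V^n(l,i)=v_i^{n-1/2}$ if $i\prec l$, and $V^n(l,i)=v_i^n$ otherwise, including when $l$ is blank. By Lemma 1, $v_i^0\le V^n(l,i)\le v_i^n$.

Let $\sigma^\omega(l,a,j)=1$ if row $i$, where $a\in C_i$, precedes both $l$ and $j$ in the order $\omega$. Let it be zero otherwise.

In both sweeps, row $i$ reads $v_j^{n-1/2}=V^n(i,j)$ from each $j\prec i$. From each $j\succ i$, the first sweep reads $v_j^{n-1}\ge V^{n-1}(i,j)$ and the second reads $v_j^n=V^n(i,j)$. The first sweep therefore gives (6) when $i\prec l$, and the second gives it in the remaining case. Hence (8) holds.

(ii) *The mean*

We have $\bar\sigma_1=0$. For $t\ge2$, $\bar\sigma_t$ is the probability that $X_{t-1}$ precedes both $X_{t-2}$ and $X_t$. It is $1/2$ if $X_t=X_{t-2}$, and $1/3$ otherwise.

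Given the past of the walk, the first case has probability at most $\beta$. Each factor in (8) thus has conditional mean at most $1+\lambda(1/3+\beta/6)=1+\theta\lambda$, and there are at most $M$ factors. The last assertion follows from $1+\theta\lambda\le(1-\theta\lambda)^{-1}$. Q.E.D.

The constant $1/3$, as the frequency of local minima of a random order, is due to Bannister and Eppstein [1]. Their proof follows one simple path, on which a single random order suffices. The walks here branch and may revisit a few rows indefinitely, and the redraws are what control them.

## III. Applications

Consider first a discounted Markov decision problem, so that $P_Je\le\gamma e$ with $0<\gamma<1$. Scaling the positive elements to one preserves this inequality. If $\bar\sigma\le\theta$ on every arc, then

$$Ge\le\theta(I-P_{J^*})^{-1}P_{J^*}e\le\frac{\theta\gamma}{1-\gamma}\,e.$$

Theorem 5(ii) applies with $\lambda=(1-\gamma)/(\theta\gamma)$. The case $\theta=1/2$ is as follows.

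**Corollary 1**

Start Gauss-Seidel at $v^0\le v^*$ in a random direction. After each sweep, reverse the direction with probability $(1-\gamma)/(2-\gamma)$. Then

$$E(v^*-v^N)\le\frac{2-\gamma}{2-2\gamma}\Big(\frac{\gamma}{2-\gamma}\Big)^N\|v^*-v^0\|_\infty\,e.$$

For an improvable start these bounds pass to the primal problem. By the proof of Lemma 1, the basis $J$ selected in the last sweep satisfies $(A_J')^{-1}c_J\ge v^N$. The feasible solution $x_J=A_J^{-1}b$ therefore has objective value at least $b'v^N$.

Larger factors are available when all cycles are long, as in production or inventory models in which goods return to a stage only after many periods.

**Corollary 2**

Suppose every cycle of the graph of arcs has length at least $g$. There is a distribution on orders, depending only on this graph, for which persistent Gauss-Seidel satisfies Theorem 3 against Jacobi with $\Delta=0$ and

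(i) $\theta=1/g$, if the graph is planar;

(ii) $\theta=O(\log m\log\log m)/g$ in general, for $m\ge3$.

**Proof**

Merge parallel arcs. By the minimax theorem, it suffices to find, for any nonnegative arc weights of total one, an order in which the arcs leading to later rows weigh at most $\theta$. Equivalently, we need a set of arcs of weight at most $\theta$ that meets every cycle.

The fractional version of this covering problem has value at most $1/g$, since the constant $1/g$ is feasible. For planar graphs, the integral and fractional values are equal by the theorem of Lucchesi and Younger [12]. In general their ratio is $O(\log m\log\log m)$, by Even, Naor, Schieber and Sudan [6], following Seymour [13]. Q.E.D.

Theorem 3 also covers block methods. Suppose the rows are lattice points and each arc changes one coordinate by one, as in many queueing models. Partition the lattice into cubes of side $r$, shifted by $te$ with $t$ uniform on $\{0,\dots,r-1\}$. Let $\sigma^t$ equal one on arcs between cubes and zero on the others. An iteration solves the cubes independently, and $\bar\sigma\equiv1/r$. It is thus worth nearly $r$ Jacobi iterations in the sense of Theorem 3.

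## IV. Computational Examples

**Example 1 (The Effect of Persistence)**

Take eight rows forming the cycles $1\to2\to3\to1$, $6\to5\to4\to6$ and $7\to8\to7$. Each row has one column, with weight $\gamma=0.99$ and cost $1-\gamma$, and $v^0=0$. An update sets the error of a row to $\gamma$ times the error of its successor.

In either fixed direction, the error on one triangle is multiplied by $\gamma^3$ every two sweeps. On the cycle of length two, strict alternation gains only a factor $\gamma$ per sweep, and independent directions gain $(\gamma+\gamma^2)/2$ in the mean. The asymptotic factors for the worst component of the mean error are as follows.

| Method | Factor per sweep | Sweeps per decimal digit |
|---|---|---|
| Jacobi | $0.9900$ | 229 |
| Alternating directions | $0.9900$ | 229 |
| Either fixed direction | $0.9850$ | 153 |
| Independent directions | at least $0.9850$ | at least 152 |
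| Corollary 1 | at most $0.9802$ | at most 116 |

Thus neither $q=0$ nor $q=1$ gives the factor two.

**Example 2 (The Factors Are Best Possible)**

Take one cycle of $g$ rows, with weights $\gamma$, costs $1-\gamma$ and $v^0=0$. Each multiplication by an off-diagonal element produces an error equal to $\gamma$ times an earlier error. After $gN$ multiplications every error is therefore at least $\gamma^{gN}$, however the updates are chosen.

Choose $\gamma^{gN}=1/2$. For $M\ge(1+\varepsilon)gN$, every component of $u^M-v^N$ is at least $1/2-2^{-1-\varepsilon}$. The cases $g=2$ and $g=3$ show that the factor two of method (a), and the factor three of method (b) when $\beta=0$, cannot be increased. Placing the example on a shortest cycle shows the same for Corollary 2(i).

**Example 3 (The Shortfall and the Rate)**

Take rows $(t,x)$ with integers $0\le t<L$ and $|x|\le t$, ordered by $x$. Each row has one column, with a cost $c_t\ge0$ and, for $t<L-1$, weight $\gamma/2$ on each of $(t+1,x\pm1)$. Let $v^0=0$.

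In either direction, exactly one of the two successors is updated before the row itself. For every sequence of directions, the iterates therefore depend only on $t$ and satisfy $v_t^n=c_t+\gamma(v_{t+1}^n+v_{t+1}^{n-1})/2$. Hence

$$v_0^N=\sum_{t<L}\gamma^tc_t\Pr(B_t<N),$$

where $B_t$ is binomial with parameters $t$ and $1/2$.

First let $\gamma=1$ and $L=M$, with $c_{M-1}=1$ and all other costs zero. Then $u^M=v^*=e$, and the shortfall is $\Pr(B_{M-1}\ge N)$. When $M/N$ tends to a limit between one and two, Cramér's theorem shows that Theorem 3(ii), with the best $\lambda$, gives the exact exponent. The shortfall term therefore cannot be omitted.

Next let $\gamma<1$, $c_t=1-\gamma$ and $L\to\infty$. The error at $t=0$ tends to $(\gamma/(2-\gamma))^N$. No rule for choosing directions can thus improve the factor in Corollary 1 uniformly in the problem size.

**Example 4 (Randomization Is Needed)**

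Fix any orders for $N$ sweeps on $m>N$ rows. For $t=0,\dots,N-1$, let $x_t$ be the first row in the order of sweep $N-t$ that has not yet been chosen. Let $x_N$ be any remaining row.

Join $x_0\to\cdots\to x_N$ with weights one, put a unit cost at $x_N$ only, and start from zero. Since $x_t$ precedes $x_{t+1}$ in sweep $N-t$, we have $v^N_{x_0}=v^0_{x_N}=0$. But $u^{N+1}_{x_0}=1$. Orders fixed in advance thus guarantee nothing beyond Theorem 2.

**Example 5 (The Start Must Be from Below)**

Let $c=0$ and $v^0=e$, and give each row $i$ one column with weight $\gamma<1$ on row $j$ for every $j\ne i$. Then $v^*=0$ and $u^N=\gamma^Ne$.

Suppose some set of rows has values at least $\gamma^{n-1}$ before sweep $n$. Each of them, except the last to be updated, has value at least $\gamma^n$ afterwards. After $N$ sweeps in any orders, the average error is therefore at least $(1-N/m)\gamma^N$. The comparison of [11] also applies to decreasing sequences, but for those, Gauss-Seidel gains no factor above one that is independent of $m$.
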